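\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon_M}
\newcommand{\fl}{f\ell}
\newcommand{\rd}{\operatorname{round}}

\begin{document}
\title{Worst-case backward error of iterative refinement with a relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jankowski and Wo\'zniakowski proved that fixed precision iterative refinement makes a linear solver with relative error $q<1$ backward stable if $q\kappa(A)$ is at most of order one. We show that this condition is sharp and that no relaxation removes it. We give explicit systems on which every iterate of at most twice the norm of the solution has backward error at least of order $\eps q\kappa(A)$, however the relaxation parameters are chosen. This matches the upper bound up to a factor polynomial in the dimension. The solver is either block LU factorization, on systems of order $5$, or Gaussian elimination with partial pivoting.

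We also show that no parameter is best for all systems. Given disjoint compact sets $G,H\subset(0,2)$ and a sufficiently high precision, there is a system on which these solvers are forward stable and refinement reaches backward error $3\eps$ for $\omega\in G$, but never becomes backward stable for $\omega\in H$. The examples hold in binary IEEE arithmetic with rounding to nearest, when the products $Ax$ are accumulated from left to right.
\end{abstract}

\medskip

\noindent {\bf MSC 2020:} 65F05, 65F10, 65G50

\section{Introduction}
Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\in\mathbb R^n$, and let $x^*=A^{-1}b\neq0$. Suppose that a basic solver $S$ returns an approximation $S(r)$ to $A^{-1}r$ for any right-hand side $r$. We study the following method, in which $\fl$ denotes floating point evaluation.

\medskip

{\bf Algorithm IR($\omega$)}

\medskip

Choose $\omega\in(0,2)$ and put $\tilde x_0=S(b)$. For $k=0,1,\ldots$ compute
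\begin{enumerate}
\item the residual $\tilde r_k=\fl(b-A\tilde x_k)$,
\item the correction $\tilde p_k=S(\tilde r_k)$,
\item the new iterate $\tilde x_{k+1}=\fl(\tilde x_k+\fl(\omega\tilde p_k))$.
\end{enumerate}

For $\omega=1$ this is the classical method of Wilkinson \cite{Wilkinson}. The parameter was introduced by Wu and Wang \cite{WuWang}, who took $\omega<1$.

All norms below are $2$-norms, $\kappa(A)=\|A\|\|A^{-1}\|$, and $\eps$ is the unit roundoff. A computed solution $x$ is {\bf forward stable} if $\|x-x^*\|\le\mathcal O(\eps)\kappa(A)\|x^*\|$. It is {\bf backward stable} if its backward error
\[
\beta(x)=\frac{\|b-Ax\|}{\|A\|\,\|x\|}
=\min\Bigl\{\frac{\|\Delta A\|}{\|A\|}:\ (A+\Delta A)x=b\Bigr\}
\]
is $\mathcal O(\eps)$. The constants may grow polynomially with $n$. The usual hypotheses are that
\begin{equation}\label{S}
\|S(r)-A^{-1}r\|\le q\,\|A^{-1}r\|,\qquad q\le0.1,
\end{equation}
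for every floating point vector $r$, and that residuals are computed with an error
\begin{equation}\label{res}
\|\fl(r-Ax)-(r-Ax)\|\le L(n)\,\eps\,(\|r\|+\|A\|\|x\|),\qquad L(n)\ge1.
\end{equation}

Smoktunowicz, Kierzkowski and Wr\'obel \cite{SKW} proved that IR($\omega$) is then forward stable, provided that
\begin{equation}\label{zal1}
L(n)\,\eps\,\kappa(A)\le0.01
\end{equation}
and
\begin{equation}\label{zal2}
|1-\omega|+\omega q\le0.6 .
\end{equation}
They examined the backward error experimentally, and concluded from their tests that $\omega=1$ is the best parameter for stability. Their theorem extends the work of Jankowski and Wo\'zniakowski \cite{JW} on the case $\omega=1$, where backward stability is also proved if $q\kappa(A)$ is at most of order one.

Other sufficient conditions for a small backward error were given by Skeel \cite{Skeel}, Higham \cite{Higham97}, and Carson and Higham \cite{CH}. They too restrict the product of a condition number and a measure of the solver's error. Recent work obtains backward stability from the structure of particular solvers: sketched least squares \cite{XuLu}, preconditioned normal equations \cite{EGN}, and, under additional assumptions, the Sherman--Morrison formula \cite{HN}. For general randomized solvers, forward stability is proved in \cite{DENX}. These theorems give upper bounds. We know of no earlier proof that the condition of \cite{JW} is needed, either for Wilkinson's method or for its relaxed versions.

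The aim of this paper is to determine how far the theorem of \cite{SKW} can be strengthened towards backward stability. Under (\ref{S})--(\ref{zal2}), a routine extension of the known analysis gives
\begin{equation}\label{intro-upper}
\limsup_{k\to\infty}\beta(\tilde x_k)\le\mathcal O(\eps)\,\bigl(1+q\kappa(A)\bigr).
\end{equation}
We prove two results in the opposite direction.

First, the term $\eps q\kappa(A)$ is attained, up to a factor polynomial in $n$, with $q$ and $\kappa(A)$ varying independently (Theorem~\ref{thm-floor}). The residual stays large at every step, even if a new parameter $\omega_k$ is chosen at each step with full knowledge of $x^*$. For $q$ near $0.1$ the backward error is of order $\eps\kappa(A)$, which is what forward stability alone implies.

Second, the success of refinement can depend on $\omega$ in an arbitrarily prescribed way (Theorem~\ref{thm-sets}). Let $G$ and $H$ be disjoint compact subsets of $(0,2)$, and let the precision be high enough. We construct systems satisfying (\ref{S})--(\ref{zal1}) on which IR($\omega$) reaches $\beta\le3\eps$ for $\omega\in G$, while $\beta$ stays at least of order $(\eps\kappa(A))^2$ for $\omega\in H$. In particular, $\omega=1$ can be the only one of the six values tested in \cite{SKW} that fails.

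We have no freedom to choose the rounding errors in these constructions, because we fix the arithmetic. It is binary, with $t$-digit significands and $\eps=2^{-t}$, and it rounds to nearest with ties to even. Overflow and underflow are ignored. The data and the relaxation parameters are floating point numbers. In a residual, each entry of $Ax$ is accumulated from left to right and then subtracted from the right-hand side. If $n\ge2$ and $(n+1)\eps\le1/4$, then (\ref{res}) holds with $L(n)=2n^{3/2}$ (see \cite[Section 3.5]{Higham}), and we use this value.

The solvers are the two that were tested in \cite{SKW}.
\begin{itemize}
\item[] {\bf GEPP.} Gaussian elimination with partial pivoting, which takes the uppermost candidate when several have the same modulus.
\item[] {\bf BLU.} Block LU factorization \cite{DHS} with two block rows, here with a leading block of order $1$. The block upper triangular system is solved by GEPP.
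\end{itemize}
Triangular systems are solved by substitution, with the sums formed in any order.

Section~2 proves (\ref{intro-upper}). The two main results are in Sections~3 and~4. Section~5 shows that the obstruction disappears when the residual is updated recursively, and Section~6 contains examples.

\section{Backward error of IR($\omega$): an upper bound}
We follow the arguments of \cite{JW} and \cite{SKW}. The starting vector is left arbitrary, since this will be needed in Section~4.

\begin{theorem}\label{thm-upper}
Assume (\ref{S}) and (\ref{res}), and let $\omega\in(0,2)$. Put
\[
\mu=1-|1-\omega|-\omega q,\qquad \lambda=L(n)\eps\kappa(A),
\]
and suppose that $\lambda\le\mu/40$. Then, for any floating point starting vector $\tilde x_0$,
\begin{equation}\label{fwd}
\|\tilde x_k-x^*\|\le(1-3\mu/4)^k\|\tilde x_0-x^*\|+\frac{9\lambda}{\mu}\|x^*\|
\end{equation}
and
\begin{equation}\label{bwd}
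\limsup_{k\to\infty}\beta(\tilde x_k)\le\frac{30L(n)}{\mu^2}\,\eps\,\bigl(1+q\kappa(A)\bigr).
\end{equation}
\end{theorem}

Conditions (\ref{zal1}) and (\ref{zal2}) give $\mu\ge0.4$ and $\lambda\le\mu/40$, so (\ref{intro-upper}) is a special case.

\begin{proof}
Write $z_k=\tilde x_k-x^*$ and $X=\|x^*\|$, and note that $\eps\le\lambda\le1/40$. By (\ref{res}),
\[
\tilde r_k=-Az_k+\Delta r_k,\qquad \|\Delta r_k\|\le L(n)\eps\|A\|(2X+\|z_k\|).
\]
Hence $p_k^*=A^{-1}\tilde r_k$ satisfies $\|p_k^*\|\le\|z_k\|+\lambda(2X+\|z_k\|)$. By (\ref{S}), we have $\tilde p_k=p_k^*+\Delta p_k$ with $\|\Delta p_k\|\le q\|p_k^*\|$. Finally, $\tilde x_{k+1}=\tilde x_k+\omega\tilde p_k+\zeta_k$, where
\[
\|\zeta_k\|\le\eps\|\tilde x_k\|+(2\eps+\eps^2)\,\omega\|\tilde p_k\|\le\eps(2X+6\|z_k\|).
\]
These relations give
\begin{equation}\label{rec}
z_{k+1}=(1-\omega)z_k+\omega A^{-1}\Delta r_k+\omega\Delta p_k+\zeta_k .
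\end{equation}
Since $\omega(1+q)\le2.2$, we obtain
\[
\|z_{k+1}\|\le(1-\mu+8.2\lambda)\|z_k\|+6.4\lambda X\le(1-3\mu/4)\|z_k\|+6.4\lambda X,
\]
which proves (\ref{fwd}). In particular, $\limsup\|z_k\|\le9\lambda X/\mu\le0.225X$.

Multiplying (\ref{rec}) by $A$ gives
\[
\|Az_{k+1}\|\le(1-\mu)\|Az_k\|+\Bigl[2\|\Delta r_k\|+\|A\|\bigl(2q\|p_k^*\|+\|\zeta_k\|\bigr)\Bigr].
\]
The upper limit of the bracket is at most $(7.8L(n)\eps+22.5\,q\lambda/\mu)\|A\|X$, and $\limsup\|Az_k\|$ is at most this quantity divided by $\mu$. As $\liminf\|\tilde x_k\|\ge0.775X$, the bound (\ref{bwd}) follows.
\end{proof}

\section{Backward instability of IR($\omega$)}\label{sec-floor}
Our systems have two diagonal blocks. The lower block is ill-conditioned, and the rounding errors in its residual keep one component of every correction away from zero. The upper block is well-conditioned but has large element growth. Back substitution multiplies that component by the growth factor, and the product absorbs the residual of the upper block. This residual is therefore computed exactly at every step, but it is never corrected.

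Let $\rho\ge2$ be a power of two. The upper block $W=L_WU_W$, of order $m$, depends on the solver. For GEPP we take $m=1+\log_2\rho$ and Wilkinson's matrix
\[
W=\begin{pmatrix}1&&&1\\-1&\ddots&&\vdots\\ \vdots&\ddots&1&1\\-1&\cdots&-1&1\end{pmatrix}.
\]
Here $L_W$ is unit lower triangular with all entries below the diagonal equal to $-1$, and $U_W$ is the identity with its last column replaced by $(1,2,\ldots,2^{m-1})^T$. For BLU we take $m=2$ and
\[
W=\begin{pmatrix}1/\rho&1\\-1&0\end{pmatrix}
=\begin{pmatrix}1&0\\-\rho&1\end{pmatrix}\begin{pmatrix}1/\rho&1\\0&\rho\end{pmatrix}.
\]
Let $e_i$ denote the coordinate vectors, and put $h=We_m$ and $g=U_We_m$. In both cases the entries of $h$ are $0$ or $1$, the entries of $g$ are powers of two, and $g_m=\rho$. Moreover,
\begin{equation}\label{W}
\|\,|L_W||U_W|\,\|\le3\rho,\qquad \|W^{-1}\|\le2 .
\end{equation}
For BLU this is immediate. For GEPP, the last column of $|L_W||U_W|$ has entries $2^i-1$ and the other entries are $0$ or $1$. Its squared Frobenius norm is thus at most $16\rho^2/3+m^2\le9\rho^2$. The solution of $Wp=r$ is
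\[
p_m=\sum_{l<m}2^{-l}r_l+2^{1-m}r_m,\qquad
p_i=\frac{r_i}2-\sum_{i<l<m}2^{i-1-l}r_l-2^{i-m}r_m\quad(i<m).
\]
So all row and column sums of $|W^{-1}|$ equal $1$, and $\|W^{-1}\|\le1$.

For the lower block we take a nonsingular floating point system $Bw=c$. We require that the entries of $B$ have modulus at most $1$, and that GEPP computes $B=L_BU_B$ exactly and without interchanges. Let $S_B$ be the resulting solver. We mark one unknown $w_j$, choose a power of two $\sigma$, and define
\begin{equation}\label{A}
A=\begin{pmatrix}W&-he_j^T\\0&B\end{pmatrix},\qquad
b=\begin{pmatrix}\eta e_m\\c\end{pmatrix},\qquad
\eta=\tfrac12\rho\,\eps\,\sigma .
\end{equation}
Vectors are partitioned accordingly as $x=(x',x'')$, and $v(x)=x''_j$ denotes the marked entry.

Both solvers factor their matrix $A$ without rounding errors, and both amount to substitution with the two factors
\begin{equation}\label{LU}
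\begin{pmatrix}L_W&0\\0&L_B\end{pmatrix},\qquad
\begin{pmatrix}U_W&-ge_j^T\\0&U_B\end{pmatrix}.
\end{equation}
In particular $S(r)''=S_B(r'')$. The vectors $\tilde x_k''$ are therefore the iterates of refinement for $Bw=c$, whatever happens in the upper block. The exact solution of $Ap=r$ is given by
\begin{equation}\label{inverse}
p''=B^{-1}r'',\qquad p'=W^{-1}r'+v(p)e_m .
\end{equation}
Since the largest entries of $A$ have modulus $1$, we conclude that
\begin{equation}\label{norms}
1\le\|A\|\le n,\qquad \|B^{-1}\|\le\|A^{-1}\|\le2+\sqrt2\,\|B^{-1}\| .
\end{equation}

We first check that the solver is accurate for all right-hand sides.

\begin{lemma}\label{lem-accuracy}
Suppose that $S_B$ has relative error at most $q_B$ for every right-hand side. If $q=2q_B+25m\rho\eps\le0.1$, then $S$ satisfies (\ref{S}) for the matrix (\ref{A}).
\end{lemma}

\begin{proof}
Let $\gamma_\nu=\nu\eps/(1-\nu\eps)$. In substitution, a row with $\nu$ nonzero entries is satisfied exactly after relative changes of at most $\gamma_\nu$ in those entries, for any order of evaluation \cite[Lemma 8.4]{Higham}. The first $m$ rows of the two factors (\ref{LU}) have at most $m$ and $3$ nonzero entries, respectively. Hence $\tilde p=S(r)$ satisfies
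\[
W\tilde p'-v(\tilde p)h=r'+f,\qquad
|f|\le\gamma_{m+3}|L_W||U_W|\bigl(|\tilde p'|+|v(\tilde p)|e_m\bigr).
\]
Here $m+3\le2.5m$ and $(m+3)\eps\le0.005$, so (\ref{W}) gives
\[
\|W^{-1}f\|\le6\sqrt2\,\rho\gamma_{m+3}\|\tilde p\|\le22m\rho\eps\|\tilde p\|.
\]
Let $p=A^{-1}r$. By (\ref{inverse}) we have $\tilde p'-p'=v(\tilde p-p)e_m+W^{-1}f$, and therefore
\[
\|\tilde p-p\|\le\sqrt2\,q_B\|p\|+22m\rho\eps\bigl(\|p\|+\|\tilde p-p\|\bigr).
\]
Since $22m\rho\eps\le0.088$, this implies $\|\tilde p-p\|\le q\|p\|$.
\end{proof}

The next lemma describes the absorption. It concerns the subspace
\[
\mathcal V=\{x:\ x'=v(x)e_m\}.
\]

\begin{lemma}\label{lem-absorb}
Apply refinement to (\ref{A}), with an arbitrary parameter $\omega_i$ at step $i$. Suppose that $|v(\tilde x_0)|\ge\sigma$ and that $|v(\tilde p_i)|\ge\sigma$ for all $i<k$. Then $\tilde x_k\in\mathcal V$ and $\|b-A\tilde x_k\|\ge\eta$.
\end{lemma}

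\begin{proof}
Let $x\in\mathcal V$ be a floating point vector. For $l\le m$, the only terms in row $l$ of $Ax$ that can be nonzero are $h_lv(x)$ and $-h_lv(x)$. They cancel exactly, so
\begin{equation}\label{top}
(b-Ax)'=\fl(b-Ax)'=\eta e_m .
\end{equation}

Now let $r'=\eta e_m$, put $\tilde p=S(r)$ and $s=v(\tilde p)$, and suppose that $|s|\ge\sigma$. We claim that $\tilde p\in\mathcal V$. Forward substitution leaves $\eta e_m$ unchanged, so $\tilde p_m=\fl(\eta+\rho s)/\rho$. We have $\eta\le\frac12\eps|\rho s|$. The neighbours of the floating point number $\rho s$ are at distance at least $\eps|\rho s|$ from it. Equality is possible only if $|\rho s|$ is a power of two, and then a tie is resolved in favour of $\rho s$. Thus $\fl(\eta+\rho s)=\rho s$ and $\tilde p_m=s$. For $l<m$, the numerator of $\tilde p_l$ is $0-g_ls+g_ls$, which is evaluated as $0$ in any order. This proves the claim.

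Taking $r=b$ gives $\tilde x_0\in\mathcal V$. If $\tilde x_i\in\mathcal V$ and $i<k$, then (\ref{top}) and the claim give $\tilde p_i\in\mathcal V$. The update acts in the same way on every component, so it preserves zeros and equal components. Hence $\tilde x_{i+1}\in\mathcal V$. The bound on the residual follows from (\ref{top}).
\end{proof}

It remains to find a lower block whose corrections are never small. For a power of two $\delta\le1$, we take
\begin{equation}\label{B}
B=\begin{pmatrix}1&0&-1\\1&\delta&-1\\0&0&1\end{pmatrix},\qquad
c=\begin{pmatrix}0\\ \eps/2\\1\end{pmatrix},\qquad j=2,\qquad \sigma=\frac{\eps}{2\delta}.
\end{equation}

\begin{theorem}\label{thm-floor}
Let $S$ be GEPP or BLU. Let $\rho\ge2$ and $\delta$ be powers of two such that $q=26m\rho\eps\le0.1$ and $100\eps\le\delta\le1$. The system (\ref{A}), (\ref{B}) has order $n=m+3$, so that $n=5$ for BLU and $n\le t$ for GEPP. It has the following properties.
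\begin{enumerate}
\item[(a)] The solver satisfies (\ref{S}) with this $q$, and $1/\delta\le\kappa(A)\le6n/\delta$.
\item[(b)] For every sequence of relaxation parameters $\omega_0,\omega_1,\ldots$ and every $k\ge0$,
\begin{equation}\label{floor-res}
\|b-A\tilde x_k\|\ge\frac{\rho\,\eps^2}{4\delta}.
\end{equation}
Whenever $\|\tilde x_k\|\le2\|x^*\|$, we also have
\begin{equation}\label{floor}
\beta(\tilde x_k)\ge\frac{\rho\,\eps^2}{12n\delta}\ge\frac{\eps\,q\,\kappa(A)}{2000\,n^3}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
GEPP factors $B$ by subtracting the first row from the second, and
\begin{equation}\label{SB}
S_B(r)=\bigl(\fl(r_1+r_3),\ \fl(r_2-r_1)/\delta,\ r_3\bigr)^T .
\end{equation}
Each entry of $B^{-1}r$ is rounded at most once, so we may take $q_B=\eps$. The same formula shows that $1/\delta\le\|B^{-1}\|\le\sqrt5/\delta$. Part (a) now follows from Lemma~\ref{lem-accuracy} and (\ref{norms}).

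By (\ref{SB}), $\tilde x_0''=(1,\sigma,1)^T$. Suppose that $\tilde x_k''=(1,\alpha,1)^T$ for some floating point number $\alpha$. Then
\begin{equation}\label{lowres}
\tilde r_k''=\bigl(0,\ \fl(\eps/2-a),\ 0\bigr)^T,\qquad a=\fl\bigl(\fl(1+\delta\alpha)-1\bigr).
\end{equation}
We show that $a\in\eps\mathbb Z$. Every floating point number of modulus at least $1/2$ lies in $\eps\mathbb Z$, and every element of $\eps\mathbb Z$ of modulus at most $1$ is a floating point number. Consequently rounding maps $\eps\mathbb Z$ into itself. If $|\delta\alpha|\ge1/2$, then $1+\delta\alpha\in\eps\mathbb Z$. Otherwise $\fl(1+\delta\alpha)\ge1/2$. In both cases $\fl(1+\delta\alpha)\in\eps\mathbb Z$, and so $a\in\eps\mathbb Z$.

It follows that $|\fl(\eps/2-a)|\ge\eps/2$. By (\ref{SB}), $\tilde p_k''=(0,s,0)^T$ with $|s|\ge\sigma$. For any $\omega_k$, the vector $\tilde x_{k+1}''$ again has its first and last entries equal to $1$. By induction, Lemma~\ref{lem-absorb} applies for all $k$, and this proves (\ref{floor-res}).

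By (\ref{inverse}), $\|x^*\|\le\sqrt2(1+\sigma)+2\eta<1.5$. If $\|\tilde x_k\|\le2\|x^*\|$, then $\|A\|\|\tilde x_k\|\le3n$, which gives the first inequality in (\ref{floor}). The second follows from $\rho\eps=q/(26m)$ and $1/\delta\ge\kappa(A)/(6n)$.
\end{proof}

To see that this settles the sharpness of (\ref{intro-upper}), prescribe any $q_0\in[104\eps,0.1]$ and choose $\rho$ so that $q_0/3<q\le q_0$. Then prescribe any $K$ with $6n\le K\le0.01/(L(n)\eps)$ and choose $\delta$ so that $K/2<6n/\delta\le K$. The resulting system satisfies (\ref{S})--(\ref{zal1}), its solver has error at most $q_0$, and $\kappa(A)\le K$. If $\omega$ satisfies (\ref{zal2}), then (\ref{fwd}) gives $\|\tilde x_k\|\le2\|x^*\|$ for all $k$. Hence
\[
\beta(\tilde x_k)\ge\frac{\eps\,q_0K}{12000\,n^3},\qquad k=0,1,\ldots .
\]
For BLU the dimension is fixed, so the constant is absolute.

\begin{remark}
Acceleration of the corrections does not help either. Put $d=e_m+e_{m+2}$. The proofs show that $S(\fl(b-Ax))$ is a multiple of $d$ for every floating point vector $x$ on the line $\tilde x_0+\mathbb Rd$. Direct substitution also gives $S(\fl(Ap))=p$ for every floating point multiple $p$ of $d$. Thus (\ref{floor-res}) holds for any method that builds its increments from such corrections by linear combinations and by the map $p\mapsto S(\fl(Ap))$. This includes line search along the correction, as in \cite{WSKH}, Chebyshev acceleration \cite{AS} written in terms of increments, and GMRES with $S$ as a left preconditioner applied in working precision.
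\end{remark}

\begin{remark}
Suppose that the residual is computed with a smaller unit roundoff $\varepsilon_r=2^{-t_r}$ and then rounded to $t$ digits. In (\ref{B}), replace $\eps$ by $\varepsilon_r$ in both $c$ and $\sigma$. Now $a\in\varepsilon_r\mathbb Z$ in (\ref{lowres}), and the same proof gives $\beta(\tilde x_k)\ge\varepsilon_r\,q\kappa(A)/(2000n^3)$ whenever $\|\tilde x_k\|\le2\|x^*\|$. A guarantee of backward stability therefore requires at least $\log_2(q\kappa(A))-\mathcal O(\log n)$ extra digits in the residual.
\end{remark}

\section{The choice of the relaxation parameter}
We now construct a lower block whose computed residual vanishes after one step for some values of $\omega$ and oscillates forever for others. Throughout this section, $G$ and $H$ are disjoint nonempty compact subsets of $(0,2)$, and
\[
\mathcal K=\{5\}\cup(5+G)\cup(5+H).
\]
We write $\rd(y)$ for the integer nearest to $y$.

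It is known that rounding errors can make a formally linear expression compute a nonlinear function; see, for example, \cite{Murphy}. We need the following form of this idea.

\begin{lemma}\label{lem-step}
There are dyadic rationals $a_1,\ldots,a_N$ with $|a_i|\le1/4$ and $\sum_ia_i=1$ such that $a_i\theta\notin\mathbb Z+\frac12$ for all $i$ and all $\theta\in\mathcal K$, and
\begin{equation}\label{F}
F(\theta):=\sum_{i=1}^N\rd(a_i\theta)=
\begin{cases}4,&\theta=5,\\5,&\theta\in5+G,\\6,&\theta\in5+H.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The three parts of $\mathcal K$ have mutual distances at least some $d_0>0$. Choose a point $\tau_l$ in each of the finitely many components of $(5,7)\setminus\mathcal K$ of length at least $d_0$. The components are open, so we can arrange that $1/(2\tau_l)$ is dyadic. Points from different parts of $\mathcal K$ are separated by some $\tau_l$. Hence, for suitable integers $\nu_l$, the right-hand side of (\ref{F}) equals $4+\sum_{\tau_l<\theta}\nu_l$ on $\mathcal K$.

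For $\theta\in\mathcal K$, the number $\theta/(2\tau_l)$ lies in $(0,1)$ and differs from $1/2$. It rounds to $1$ precisely when $\theta>\tau_l$. We therefore take $|\nu_l|$ copies of the coefficient $\operatorname{sign}(\nu_l)/(2\tau_l)$ for each $l$. Four copies of $1/8$ supply the constant $4$. A coefficient of modulus at most $1/16$ contributes nothing to $F$ on $[5,7]$, and we append dyadic coefficients of this size until the sum is $1$.
\end{proof}

\begin{theorem}\label{thm-sets}
There are constants $N$, $C_1$ and $C_2$, depending only on $G$ and $H$, with the following property. Let $S$ be GEPP or BLU, let $\rho\ge2$ be a power of two, and put $n=m+N+1$, with $m$ as in Section~\ref{sec-floor}. Assume that
\begin{equation}\label{small}
C_2\,n^4\rho\,\eps\le1 .
\end{equation}
Then there is a system of order $n$ with $\rho\le\kappa(A)\le C_1n\rho$ which satisfies (\ref{S})--(\ref{zal1}) with $q=C_1n\rho\eps$, and on which the iterates of IR($\omega$) behave as follows.
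\begin{enumerate}
\item[(a)] If $\omega\in H$, then $\beta(\tilde x_k)\ge(\rho\eps)^2/(2n)$ for all $k\ge0$.
\item[(b)] If $\omega\in G$, then $\beta(\tilde x_k)\le3\eps$ for all $k\ge C_2t$.
\end{enumerate}
\end{theorem}

Since $q\le C_1n\eps\kappa(A)$, the solver is itself forward stable on this matrix. The bound in (a) excludes backward stability once $\rho$ is well above $\eps^{-1/2}$, which (\ref{small}) allows when the precision is high enough. For BLU the order $n$ is fixed, and $\rho$ can be chosen so that the bound in (a) is at least a positive constant independent of $\eps$.

\begin{proof}
Take the coefficients from Lemma~\ref{lem-step}. By (\ref{small}), we can make $\eps$ and $\rho\eps$ as small as we wish by increasing $C_2$. We may thus assume that $(4N+10)\eps<1/2$ and that all sums of subfamilies of $a_1,\ldots,a_N$ are floating point numbers. Because $\mathcal K$ is compact, we may also assume that
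\begin{equation}\label{margin}
|\fl(a_i\theta)-\rd(a_i\theta^\circ)|<\tfrac12
\end{equation}
whenever $\theta^\circ\in\mathcal K$ and $\theta$ is a floating point number with $|\theta-\theta^\circ|\le4\eps$.

Let $Bw=c$ be the following system in the unknowns $w_0,w_1,\ldots,w_N$:
\begin{equation}\label{B2}
\begin{aligned}
w_0&=\tfrac32,\\
w_i-w_N&=0,\qquad i=1,\ldots,N-1,\\
w_0+\sum_{i=1}^N\frac{a_i}{\rho}\,w_i&=\tfrac32+10\eps .
\end{aligned}
\end{equation}
We mark $w_N$, put $\sigma=2\rho\eps$, and define $A$ and $b$ by (\ref{A}). Then $\eta=(\rho\eps)^2$.

GEPP applied to $B$ makes no interchanges and modifies only the last row. The multipliers are $1,a_1/\rho,\ldots,a_{N-1}/\rho$, and the last pivot is $\sum_ia_i/\rho=1/\rho$. All these operations are exact. The solution of $Bw=r$ is
\[
w_0=r_0,\qquad w_N=\rho(r_N-r_0)-\sum_{i=1}^{N-1}a_ir_i,\qquad w_i=r_i+w_N\quad(0<i<N).
\]
Hence $\rho\le\|B^{-1}\|\le C\rho$, where $C$ stands for constants that depend only on $N$. The entries of $L_B$ and $U_B$ have modulus at most $1$, so $(B+\Delta B)S_B(r)=r$ with $\|\Delta B\|\le C\eps$. For large $C_2$ this gives $q_B\le C\rho\eps$. Lemma~\ref{lem-accuracy} and (\ref{norms}) now yield the stated bounds on $q$ and $\kappa(A)$ for a suitable $C_1$. The inequalities $q\le0.1$ and (\ref{zal1}) follow from (\ref{small}) when $C_2$ is large enough.

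Next we follow the lower block. Write $w(\theta)=(\frac32,\theta\sigma,\ldots,\theta\sigma)^T$. The first solve is exact and gives $\tilde x_0''=w(5)$. Suppose that $\tilde x_k''=w(\theta)$, where $|\theta-\theta^\circ|\le4\eps$ and $\theta^\circ\in\mathcal K$. All equations in (\ref{B2}) except the last have computed residual zero. In the last one, the products $2\eps\,\fl(a_i\theta)$ are added to $3/2$ one at a time. The partial sums stay in $(1,2)$, where the floating point numbers are the multiples of $2\eps$. By (\ref{margin}), the $i$th addition changes the sum by exactly $2\eps\rd(a_i\theta^\circ)$. The computed residual of this equation is therefore $2\eps(5-F(\theta^\circ))$, and
\begin{equation}\label{step}
\tilde p_k''=\bigl(5-F(\theta^\circ)\bigr)\,(0,\sigma,\ldots,\sigma)^T .
\end{equation}
Since $F(5)=4$, we get $v(\tilde p_0)=\sigma$ and $\tilde x_1''=w(\theta_1)$ with $\theta_1=\fl(5+\omega)$. The spacing of the floating point numbers in $[4,8]$ is $8\eps$, so $|\theta_1-(5+\omega)|\le4\eps$.

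Let $\omega\in H$. Then (\ref{step}) gives $v(\tilde p_1)=-\sigma$, so $\tilde x_2''=w(\fl(\theta_1-\omega))$. The number $\theta_1-\omega$ is within $4\eps$ of $5$, and $5$ has an even significand. Hence $\tilde x_2''=w(5)$. The lower block has period two, and $|v(\tilde p_k)|=\sigma$ for all $k$. By Lemma~\ref{lem-absorb}, every $\tilde x_k$ lies in $\mathcal V$ and has a residual of norm at least $\eta$. Also $\|\tilde x_k\|\le\frac32+7\sigma\sqrt{N+1}\le2$ for large $C_2$. This proves (a).

Let $\omega\in G$. Then (\ref{step}) gives $\tilde p_k''=0$ and $\tilde x_k''=w(\theta_1)$ for all $k\ge1$. The exact residual of the lower block has norm $2\eps|\theta_1-5|\le4\eps$. To treat the upper block, put $\hat v=\theta_1\sigma\le14\rho\eps$ and $y_k=(\tilde x_k',\hat v)$. For $k\ge1$ the vectors $y_k$ are exactly the iterates of IR($\omega$), started from $y_1$, for the system
\[
\hat Ay=\hat b,\qquad
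\hat A=\begin{pmatrix}W&-h\\0&1\end{pmatrix},\qquad
\hat b=\begin{pmatrix}\eta e_m\\ \hat v\end{pmatrix}.
\]
Indeed, its last residual entry is zero, and its first $m$ rows involve the same nonzero operands in the same order.

This system has the form (\ref{A}) with $B=(1)$. So $\|\hat A\|\le n$ and $\kappa(\hat A)\le4n$, and its solver has relative error at most $25m\rho\eps$. Its solution $y^*$ satisfies $\|y^*\|\le\sqrt2\,\hat v+2\eta\le20\rho\eps$. Lemma~\ref{lem-absorb} gives $\tilde x_1\in\mathcal V$, so $\|y_1-y^*\|\le2\eta\le1/n$.

Let $\mu_0=\frac12\min_{\omega\in G}(1-|1-\omega|)>0$. For large $C_2$, Theorem~\ref{thm-upper} applies to this system with $\mu\ge\mu_0$, and (\ref{fwd}) yields
\[
\|\hat b-\hat Ay_k\|\le(1-3\mu_0/4)^{k-1}+\frac{1440\,n^{7/2}\rho\,\eps}{\mu_0}\,\eps .
\]
If $C_2$ is large enough, the right-hand side is at most $\eps$ for all $k\ge C_2t$. Then $\|b-A\tilde x_k\|\le\sqrt{17}\,\eps$. Since $\|A\|\|\tilde x_k\|\ge3/2$, part (b) follows.
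\end{proof}

\section{Backward stability with updated residuals}
The lower bounds rely on a new error of order $\eps\|A\|\|x^*\|$ entering each residual. If the residual is updated recursively, the new errors decrease with the corrections. This mechanism is well known from the work of Sleijpen and van der Vorst \cite{SV} and of Greenbaum \cite{Greenbaum}. We record what it gives for a solver satisfying (\ref{S}), to show that Theorem~\ref{thm-floor} is a limitation of the algorithm: the same solver and the same precision suffice for backward stability.

\begin{proposition}\label{prop-updated}
Assume (\ref{S})--(\ref{zal2}). Put $r_0=b$ and compute
\[
d_i=\fl(\omega S(r_i)),\qquad r_{i+1}=\fl(r_i-Ad_i),\qquad i=0,\ldots,2t-1 .
\]
Let $\tilde x$ be the floating point sum of $d_{2t-1},\ldots,d_1,d_0$, accumulated in this order. Then $\beta(\tilde x)\le42L(n)\eps$.
\end{proposition}

\begin{proof}
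Let $X=\|x^*\|$ and $z_i=A^{-1}r_i$. Since $\omega\le1.6$ and $\eps\le0.01$, we have
\[
\|d_i\|\le2\|z_i\|,\qquad \|d_i-\omega z_i\|\le(\omega q+2\eps)\|z_i\| .
\]
By (\ref{res}), $r_{i+1}=r_i-Ad_i+\Delta_i$ with $\|\Delta_i\|\le3L(n)\eps\|A\|\|z_i\|$. Hence $\|z_{i+1}\|\le(0.6+0.02+0.03)\|z_i\|$, so $\|z_i\|\le(2/3)^iX$. In particular, $\|z_{2t}\|\le\eps X$ and $\sum_i\|\Delta_i\|\le9L(n)\eps\|A\|X$.

The term $d_i$ takes part in at most $i+1$ additions. Thus $\tilde x=\sum_id_i+\zeta$, where
\[
\|\zeta\|\le2\eps X\sum_{i\ge0}(i+1)\bigl(\tfrac23(1+\eps)\bigr)^i\le19\eps X .
\]
Summing the recurrence gives $b-A\tilde x=Az_{2t}-\sum_i\Delta_i-A\zeta$. It follows that $\|b-A\tilde x\|\le(9L(n)+20)\eps\|A\|X$ and that $\|x^*-\tilde x\|\le0.29X$. These two bounds prove the assertion.
\end{proof}

\section{Examples}
The values in this section are derived from the proofs above and are not the output of machine runs. Examples~\ref{ex1} and~\ref{ex2} use double precision, where $\eps=2^{-53}$.

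\begin{example}\label{ex1}
Take BLU with $\rho=2^{43}$ and $\delta=2^{-36}$ in Theorem~\ref{thm-floor}:
\[
A=\begin{pmatrix}
2^{-43}&1&0&-1&0\\
-1&0&0&0&0\\
0&0&1&0&-1\\
0&0&1&2^{-36}&-1\\
0&0&0&0&1
\end{pmatrix},\qquad
b=\begin{pmatrix}0\\2^{-29}\\0\\2^{-54}\\1\end{pmatrix}.
\]
Here $q<0.051$ and $L(5)\eps\kappa(A)<0.006$, so (\ref{S})--(\ref{zal1}) hold. The second equation reads $-x_1=2^{-29}$. Yet every iterate has the form $(0,\alpha_k,1,\alpha_k,1)^T$, whatever the relaxation parameters are. The backward error exceeds $10^{-10}$ as long as $\|\tilde x_k\|\le3$.

For $\omega=1$, formula (\ref{lowres}) gives a cycle of length four. With $\sigma=2^{-18}$ it is the following.
\[
\begin{array}{lcccc}
\hline
k \bmod 4&0&1&2&3\\
\hline
\alpha_k/\sigma&1&2&3&0\\
v(\tilde p_k)/\sigma&1&1&-3&1\\
\hline
\end{array}
\]
\end{example}

\begin{example}\label{ex2}
Take GEPP with $\rho=2^{39}$ and $\delta=2^{-40}$. The matrix has order $43$, and its entries are $0$ and $\pm1$, except for one entry $\delta$. The solver has relative error below $0.064$ for every right-hand side. Condition (\ref{zal1}) fails for this $\delta$ with our value of $L(n)$, but Theorem~\ref{thm-floor} does not require it. Wilkinson's refinement follows the same cycle with $\sigma=2^{-14}$. At every step the relative forward error is below $1.3\cdot10^{-4}$, and the backward error is above $2\cdot10^{-11}$.
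\end{example}

\begin{example}
Take $N=8$ and
\[
(a_1,\ldots,a_8)=\tfrac1{1024}\,(100,\ 86,\ -85,\ 216,\ 216,\ 216,\ 216,\ 59).
\]
The coefficients sum to $1$. On $[5,7]$, the function $F$ takes the successive values $4,5,6,5$, with jumps at $512/100$, $512/86$ and $512/85$. The conclusion of Lemma~\ref{lem-step} therefore holds for
\[
G=[0.13,\,0.95]\cup[1.03,\,1.9],\qquad H=[0.96,\,1.02].
\]
For sufficiently high precision and large $\rho$ subject to (\ref{small}), Theorem~\ref{thm-sets} gives a system, of order $11$ for BLU, on which Wilkinson's refinement never becomes backward stable. On the same system IR($\omega$) reaches backward error $3\eps$ for $\omega=0.3$, $0.5$, $0.7$, $0.9$ and $1.2$, which are all the other values tested in \cite{SKW}.
\end{example}

These systems are designed for the worst case and for the stated order of evaluation of $Ax$. They do not contradict the experiments in \cite{SKW}, where $\omega=1$ converges fastest. They show that the hypotheses (\ref{S})--(\ref{zal2}) imply neither backward stability for any choice of relaxation, nor that $\omega=1$ attains the smallest backward error.

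\end{document}
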